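# Correlated noise can force exponential tensor train ranks in nonlinear filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor train (TT) solver for the Duncan-Mortensen-Zakai (DMZ) equation has polynomial cost per step in the dimension $d$ as long as the ranks of the computed density remain polynomial. This paper shows that state-dependent noise correlation can by itself violate this condition. In our examples the signal has independent Brownian coordinates, the drift and the observation function vanish, and the initial density has rank one. The operators on both sides of a semi-implicit Milstein step have TT-rank at most 16 in every ordering. The correlation coefficient depends on the sum of $m$ coordinates, and its partial derivatives are bounded independently of $d$. Fix any positive time and correlation strength, and let $m$ be at most a sufficiently small multiple of $d$. We prove that, with probability tending to one, the rank needed to approximate the conditional density to a fixed relative accuracy in $L^1$ or $L^2$ is $\exp(\Theta(\sqrt{md}))$. The lower bound covers signed approximations and all orderings and binary trees, even those chosen after the observation is known. In $L^1$ it persists for all Lipschitz drift and observation functions whose Euclidean norms are bounded independently of $d$.

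## 1 Introduction

The goal of nonlinear filtering (NLF) is to compute the conditional law of a hidden diffusion from an observed path. For linear Gaussian models this law is given by the Kalman-Bucy filter [2]. In general its unnormalized density solves the Duncan-Mortensen-Zakai (DMZ) equation [3, 4], a linear stochastic partial differential equation in $d$ space variables. A full grid for this equation has exponentially many points. The tensor train (TT) format [5] has therefore been used to compress the solution, first for independent signal and observation noises [6, 7].

Meng, Yau and Zhang [1] extended this approach to correlated noise. They combine TT approximation with a semi-implicit Milstein scheme and analyze its convergence. With $N$ grid points per direction, one step costs $\mathcal O(d^3Nr^3+dN^2r^4)$ operations, provided that all ranks in the online stage are at most $r$ [1, Remark 3.5]. Their analysis does not bound $r$. A natural improvement would derive a polynomial bound on $r$ from their assumptions on the coefficients, together with low ranks of the operators and of the initial density.

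Several approximation results point in this direction. Rohrbach, Dolgov, Grasedyck and Scheichl [8] bound the ranks of Gaussian densities whose precision matrices have nearly low-rank off-diagonal blocks, and they apply the bounds to filtering. Reference [7] uses Sobolev regularity, with constants that depend on the dimension, and [9] studies linear systems with nearest-neighbor interactions. In the opposite direction, ranks in quantum spin chains can grow exponentially with the elapsed time [10]. Mutual information has also been used to assess tensor network models of classical data [11, 12]. We know of no published superpolynomial lower bound at a fixed time for a DMZ equation whose operators have bounded rank.

This paper proves such a bound and so rules out the improvement described above. Its contributions are the following.

- We construct models that satisfy Assumptions 3.1–3.4 of [1] with constants independent of $d$. The operators in the Milstein step have rank at most 16. The correlation coefficient depends on the sum of $m$ coordinates. If the correlation is removed while the laws of the signal and of the observation are each kept, the filter has rank one.

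- For fixed time and correlation strength, large $d$ and sufficiently small $m/d$, we show that the required rank is $\exp(\Theta(\sqrt{md}))$ with high probability, in both $L^1$ and $L^2$. One common factor thus costs $\exp(\Theta(\sqrt d))$, and $m$ proportional to $d$ costs $\exp(\Theta(d))$. Below the lower threshold the relative error tends to one, whatever the ordering or tree.

- We extend the $L^1$ lower bound to all Lipschitz drifts $f$ and observation functions $h$ with $|f|^2+|h|^2\le c\sqrt{md}$, for a small constant $c>0$.

The mechanism is as follows. Once the observation noise is known, each coordinate driven by it is a noisy random measurement of one common hidden path. A group of $k$ coordinates carries information of order $\sqrt{mk}$ about that path. Since the square root is concave, many disjoint groups carry far more information separately than jointly, so they must be strongly dependent. A short sampling argument converts this dependence into a rank bound for signed functions.

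Some of the tools are borrowed. Estimating information through Hellinger affinities and coverings follows Haussler and Opper [13]. The relation between small balls and entropy for Gaussian measures goes back to Kuelbs and Li [14]. Bounding rank through a dominant diagonal is a familiar device; see [15]. The upper bound uses the soft covering argument of [16, 17]. We prove the versions that we need.

Section 2 collects notation, and Section 3 introduces the models. The lower and upper rank estimates are proved in Sections 4 and 5. Section 6 concludes, and the Appendix contains three estimates for Gaussian processes.

## 2 Preliminaries

### 2.1 DMZ equation

Consider the model
$$
dx_t=f(x_t)\,dt+G(x_t)\,dv_t+\rho(x_t)\,dw_t,\qquad dy_t=h(x_t)\,dt+dw_t, \tag{1}
$$
where $v,w$ are independent standard Brownian motions in $\mathbb R^d$, independent of $x_0$. The unnormalized conditional density satisfies
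$$
du=\mathcal L_0u\,dt+\sum_{k=1}^d\mathcal L_ku\,dy^k_t,\qquad \mathcal L_ku=h_ku-\sum_i\partial_i(\rho_{ik}u),
$$
where $\mathcal L_0$ is the Fokker-Planck operator of the signal. If $h=0$, then $u$ is the conditional probability density itself.

Assumptions 3.1–3.4 of [1] require the following. The matrices $GG^\top$ and $\rho\rho^\top$ are bounded and diagonal, and $GG^\top$ is uniformly positive. The entries of $G$ and $\rho$ lie in $C_b^4$. The functions $f,h$ are $C^1$ with bounded derivatives, $f$ grows at most linearly, and $h$ is bounded.

### 2.2 Tensor Train decomposition and tree ranks

For a real function $g$ on $\mathbb R^d$ and $S\subset\{1,\dots,d\}$, let $\operatorname{rank}_S(g)$ be the least $R$ such that
$$
g(x)=\sum_{l=1}^Ra_l(x_S)\,b_l(x_{S^c})\quad\text{almost everywhere}.
$$
We use the elementary properties (see [18])
$$
\begin{gathered}
\operatorname{rank}_{S^c}(g)=\operatorname{rank}_S(g),\qquad \operatorname{rank}_S(g^2)\le\operatorname{rank}_S(g)^2,\\
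\operatorname{rank}_{S\cup S'}(g)\le\operatorname{rank}_S(g)\operatorname{rank}_{S'}(g)\quad\text{if }S\cap S'=\emptyset .
\end{gathered} \tag{2}
$$
Integrating an integrable function over some of its variables does not increase these ranks.

The TT-rank in a given ordering is the largest value of $\operatorname{rank}_S(g)$ over the initial segments $S$. More generally, take a tree of maximal degree three whose leaves are the coordinates. We say that $g$ has *tree rank at most $r$* if, for some such tree, $\operatorname{rank}_S(g)\le r$ whenever $S$ is the set of leaves on one side of an edge joining two interior vertices.

TT-rank at most $r$ in some ordering implies tree rank at most $r$. Tensor product interpolation of a grid tensor, followed by extension by zero outside a cube, does not increase ranks. Lower bounds for functions therefore apply to numerical solutions on every tensor product grid.

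### 2.3 Wiener integrals and notation

**Parameters.** Fix a time $T>0$ and a correlation strength $\varrho>0$. For integers $m,n\ge1$, put
$$
d=m+2n,\qquad \kappa=\sqrt{mn},\qquad \sigma^2=1+T .
$$
Unless stated otherwise, positive constants $c,C,c_i,C_i$ depend only on $T$ and $\varrho$. A statement holds *for admissible $(m,n)$* if it holds whenever
$$
n\ge n_0,\qquad 1\le m\le\alpha n ,
$$
where $n_0$ and $\alpha\in(0,1]$ depend only on $T,\varrho$ and on any parameters fixed in that statement. We may thus assume that $\kappa\ge\sqrt n$ is large and that $\kappa/n\le\sqrt\alpha$ is small.

**Densities.** The density of $N(0,s^2I)$, in any dimension, is denoted by $\gamma_s$. A probability density and its measure share the same symbol. For probability densities $\pi,q$,
$$
\pi\{\pi<e^{-t}q\}\le e^{-t}. \tag{3}
$$

**Wiener integrals.** Identify $\mathbb C^n$ with $\mathbb R^{2n}$, and let $w^1,\dots,w^n$ be independent standard planar Brownian motions. For $F\in\mathcal H:=L^2([0,T];\mathbb C)$, with norm $\|F\|$, set
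$$
W(F)=\Big(\int_0^TF(t)\,dw_t^k\Big)_{k=1}^n\in\mathbb C^n .
$$
Expansion in an orthonormal basis gives a version that is jointly measurable in $(F,w)$. The map $W$ is complex linear and $W(F)\sim N(0,\|F\|^2I_{2n})$. Orthogonal complex subspaces of $\mathcal H$ have independent images.

## 3 A DMZ equation with low-rank operators

**The model.** Write $x=(z,\xi)\in\mathbb R^m\times\mathbb C^n$ and $\vartheta(z)=z_1+\dots+z_m$. Let $x_0\sim N(0,I_d)$ and $\theta_t=\vartheta(z_t)$, and consider
$$
dz_t=dv^0_t,\qquad d\xi^k_t=dv_t^k+\varrho\,e^{\mathrm i\theta_t}\,dw^k_t\quad(1\le k\le n),\qquad dy_t=dw_t . \tag{4}
$$
This is (1) with $f=h=0$, $G=I$ and
$$
\rho(x)=\operatorname{diag}\big(0_m,\ \varrho R_{\vartheta(z)},\dots,\varrho R_{\vartheta(z)}\big),
$$
where $R_\vartheta$ is the planar rotation by $\vartheta$. The first $m$ components of $w$ do not enter the signal.

We have $\rho\rho^\top=\operatorname{diag}(0_m,\varrho^2I_{2n})$, and every partial derivative of every entry of $\rho$ is bounded by $\varrho$. Hence Assumptions 3.1–3.4 of [1] hold with constants independent of $d$. By Lévy's characterization, the coordinates of $x$ are independent Brownian motions, with variance rates $1$ or $1+\varrho^2$.

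For comparison, take $\rho=0$ and $G=\operatorname{diag}(I_m,\sqrt{1+\varrho^2}\,I_{2n})$. The law of $x$, the law of $y$ and the operator $\mathcal L_0$ are unchanged, and the filter has rank one.

**Discretized operators.** Let $\mathbf L_k$ be the finite difference operators of [1], and let $\mathbf C^{(i)}$ be the central difference in direction $i$. For (4), a semi-implicit Milstein step of length $\delta$ reads
$$
(\mathbf{Id}-\delta\mathbf L_0)\hat{\mathbf U}_{j+1}=\Big(\mathbf{Id}+\sum_k\mathbf L_kI_{(k)}+\sum_{k,l}\mathbf L_l\mathbf L_kI_{(k,l)}\Big)\hat{\mathbf U}_j , \tag{5}
$$
where $I_{(k)}$ and $I_{(k,l)}$ are the increments and iterated Itô integrals of $y$ over the step.

**Lemma 3.1.** *The matrices $\mathbf L_1,\dots,\mathbf L_d$ commute. In every ordering, the operators on the left and right of (5) have TT-ranks at most $2$ and $16$, respectively.*

**Proof.** The matrix $\mathbf{Id}-\delta\mathbf L_0$ is a Kronecker sum, so it has rank at most $2$ across every cut. The matrices $\mathbf L_k=-\sum_i\operatorname{diag}(\rho_{ik})\mathbf C^{(i)}$ take differences only in $\xi$ and have coefficients that depend only on $z$. They therefore commute. With $\mathbf B=\sum_k\mathbf L_kI_{(k)}$, the operator on the right equals
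$$
\Big(\mathbf{Id}-\frac\delta2\sum_k\mathbf L_k^2\Big)+\mathbf B+\frac12\mathbf B^2 .
$$
The first term is a Kronecker sum, because $\sum_k\mathbf L_k^2=\varrho^2\sum_{i>m}(\mathbf C^{(i)})^2$.

Next, $\mathbf B=\boldsymbol\Theta\mathbf D+\overline{\boldsymbol\Theta\mathbf D}$, where $\boldsymbol\Theta=\operatorname{diag}(e^{\mathrm i\vartheta})$ has rank one and $\mathbf D$ is a complex linear combination of the $\mathbf C^{(i)}$ with $i>m$. Thus $\mathbf B$ has rank at most $4$. The matrix
$$
\mathbf B^2=\boldsymbol\Theta^2\mathbf D^2+2\mathbf D\overline{\mathbf D}+\overline{\boldsymbol\Theta^2\mathbf D^2}
$$
has rank at most $3+4+3$. The total is $16$, and a real matrix has the same rank over $\mathbb R$ and $\mathbb C$. $\square$

**Remark 3.2.** Since the matrices commute, (5) needs no Lévy areas. The inverse of the Kronecker sum on the left can be approximated with low rank by exponential sums [19]. The example is thus favorable for every operator used in the algorithm of [1].

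**The conditional density.** From now on $u=u(T,\cdot)$. The Gaussian process $\theta$ has covariance $m(1+s\wedge t)$. Put
$$
a(t)=\frac{1+t}{\sigma^2},\qquad \beta_t=\theta_t-a(t)\theta_T .
$$
Then $\beta$ is uncorrelated with $z_T$, hence independent of it. Given $w$ and the path of $z$, the vector $\xi_T$ has mean $W(\varrho e^{\mathrm i\theta})$ and is Gaussian with covariance $\sigma^2I$. Therefore
$$
u(z,\xi)=\gamma_\sigma(z)\;\mathbb E_\beta\,\gamma_\sigma\big(\xi-W(\varrho e^{\mathrm i(a\vartheta(z)+\beta)})\big). \tag{6}
$$

To treat both norms together, define the probability densities
$$
\pi_p(\xi)=\|u\|_p^{-p}\int u(z,\xi)^p\,dz,\qquad p=1,2 .
$$
Each is a Gaussian mixture of the form
$$
\pi_p(\xi)=\int\gamma_{s_p}\big(\xi-W(F)\big)\,d\nu_p,\qquad s_p=\sigma/\sqrt p . \tag{7}
$$

For $p=1$, take $F=\varrho e^{\mathrm i\theta}$ and let $\nu_1=Q_1$ be the law of $\theta$.

For $p=2$, let $Q_2$ be the law of the pair $\theta^\pm=a\vartheta(z)+\beta^\pm$. Here $z\sim\gamma_{\sigma/\sqrt2}$, the processes $\beta^\pm$ are copies of $\beta$, and all three are independent. Set $\phi=(\theta^++\theta^-)/2$, $\psi=(\theta^+-\theta^-)/2$ and
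$$
F=\tfrac\varrho2\big(e^{\mathrm i\theta^+}+e^{\mathrm i\theta^-}\big)=\varrho e^{\mathrm i\phi}\cos\psi,\qquad H=\varrho\big(e^{\mathrm i\theta^+}-e^{\mathrm i\theta^-}\big)=2\mathrm i\varrho e^{\mathrm i\phi}\sin\psi .
$$
Square (6) and use the identity
$$
\gamma_\sigma(\xi-\mu)\gamma_\sigma(\xi-\mu')=\|\gamma_\sigma\|_2^2\,e^{-|\mu-\mu'|^2/4\sigma^2}\,\gamma_{\sigma/\sqrt2}\big(\xi-\tfrac{\mu+\mu'}2\big).
$$
This gives (7) with
$$
\nu_2=\frac{k_w\,Q_2}{Z_w},\qquad k_w=e^{-|W(H)|^2/4\sigma^2},\qquad Z_w=\int k_w\,dQ_2=\frac{\|u\|_2^2}{\|\gamma_\sigma\|_{L^2(\mathbb R^d)}^2}. \tag{8}
$$
Under $Q_2$, the processes $\phi$ and $\psi$ are independent, and $\phi$ has the law of $\theta/\sqrt2$. The covariance operators of $\psi$ and $\theta^\pm$ are dominated by that of $\theta$.

## 4 Lower rank estimate

We first give a criterion under which a Gaussian mixture has no low-rank approximation. We then verify it for $\pi_1$ and $\pi_2$.

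### 4.1 Rank estimate for Gaussian mixtures

**Lemma 4.1.** *Let $\pi$ be a positive probability density with marginals $\pi_S,\pi_{S^c}$. If $g\in L^1$ and $\operatorname{rank}_S(g)\le R$, then for every $t>0$,*
$$
\pi\{|g|\ge t\,\pi_S\pi_{S^c}\}\le2\sqrt{R\|g\|_1/t}.
$$

**Proof.** Assume $g\ne0$. Draw independent samples $(X_i,Y_i)$, $1\le i\le J$, from $\pi$, split according to $S$ and $S^c$. The matrix
$$
M_{ij}=\frac{g(X_i,Y_j)}{\pi_S(X_i)\,\pi_{S^c}(Y_j)}
$$
has rank at most $R$ almost surely. For $i\ne j$ we have $\mathbb E|M_{ij}|=\|g\|_1$.

Call $i$ good if $|M_{ii}|\ge t>\sum_{j\ne i}|M_{ij}|$. The principal submatrix on the good indices is strictly diagonally dominant, hence invertible. So at most $R$ indices are good. Taking expectations and using Markov's inequality gives
$$
\pi\{|g|\ge t\,\pi_S\pi_{S^c}\}-\frac{(J-1)\|g\|_1}{t}\le\frac RJ .
$$
Choose $J=\lceil\sqrt{Rt/\|g\|_1}\,\rceil$. $\square$

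**Lemma 4.2.** *Let $\pi=\mathbb E\,\gamma_s(\cdot-\mu)$ for a random vector $\mu$, and let $\mu'$ be an independent copy of $\mu$. Let $S_1,\dots,S_K$ partition the coordinates. Suppose that $A\ge B>0$, that $KB\ge16A$, and that:*

*(H1) there is a set $\mathcal N$ of at most $e^A$ points with $\mathbb P\{\operatorname{dist}(\mu,\mathcal N)^2>s^2A\}\le e^{-B}$;*

*(H2) $\mathbb E\exp(-|\mu_S-\mu'_S|^2/8s^2)\le e^{-B}$ for $S=S_1,\dots,S_K$.*

*If $\|g\|_1\le2$ and $\operatorname{rank}_{S_j}(g)\le R$ for all $j$, where $R\ge1$, then*
$$
\pi\{|g|\ge e^{-B/16}\pi\}\le8K\sqrt R\,e^{-B/32}.
$$

**Proof.** Given $\mu$, let $X$ have density $\gamma_s(\cdot-\mu)$. Then $X\sim\pi$.

(I) Let $q$ be the average of $\gamma_s(\cdot-b)$ over $b\in\mathcal N$. If $b\in\mathcal N$ and $|\mu-b|^2\le s^2A$, then the ratio $\gamma_s(X-\mu)/\gamma_s(X-b)$ has conditional mean $e^{|\mu-b|^2/s^2}\le e^A$. It therefore exceeds $e^{2A}$ with conditional probability at most $e^{-A}$. Moreover, $\gamma_s(X-b)\le e^Aq(X)$. By (3), $q(X)\le e^A\pi(X)$ except with probability $e^{-A}$. Hence
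$$
\mathbb P\{\gamma_s(X-\mu)>e^{4A}\pi(X)\}\le\mathbb P\{\operatorname{dist}(\mu,\mathcal N)^2>s^2A\}+2e^{-A}. \tag{9}
$$
By (H1), this is at most $3e^{-B}$.

(II) Fix $S=S_j$ and let $\mathcal D=\{\gamma_s(X_S-\mu_S)\le e^{B/2}\pi_S(X_S)\}$. Abbreviate $\gamma=\gamma_s(x-\mu_S)$ and $\gamma'=\gamma_s(x-\mu_S')$. Jensen's inequality and Bayes' formula give
$$
\begin{aligned}
\mathbb P(\mathcal D)^2\le\mathbb E\big[\mathbb P(\mathcal D\mid X_S)^2\big]&=\mathbb E\int\frac{\gamma\gamma'}{\pi_S}\,\mathbf 1_{\{\gamma,\gamma'\le e^{B/2}\pi_S\}}\,dx\\
&\le e^{B/2}\,\mathbb E\int\sqrt{\gamma\gamma'}\,dx .
\end{aligned}
$$
The last integral equals $\exp(-|\mu_S-\mu'_S|^2/8s^2)$. By (H2), $\mathbb P(\mathcal D)\le e^{-B/4}$.

(III) The density $\gamma_s$ factorizes over the blocks. Outside the exceptional events in (I) and (II), we therefore have at the point $X$
$$
\prod_{j=1}^K\frac{\pi_{\le j}}{\pi_{<j}\,\pi_{S_j}}=\frac{\pi}{\prod_j\pi_{S_j}}\ge e^{KB/2-4A}\ge e^{KB/4}.
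$$
Here $\pi_{\le j}$ and $\pi_{<j}$ are the marginals on the first $j$ and $j-1$ blocks, with $\pi_{<1}=1$. At least one factor on the left is at least $e^{B/4}$.

For each $j$, the function $\pi_{\le j}\pi_{S_j^c}/\pi_{<j}$ is a probability density. By (3), except with probability $Ke^{-B/8}$,
$$
\pi\ge e^{-B/8}\,\pi_{\le j}\,\pi_{S_j^c}/\pi_{<j}\quad\text{at }X,\text{ for all }j .
$$
Combining the last two displays, $\pi\ge e^{B/8}\pi_{S_j}\pi_{S_j^c}$ at $X$ for some $j$.

If also $|g|\ge e^{-B/16}\pi$ at $X$, then $|g|\ge e^{B/16}\pi_{S_j}\pi_{S_j^c}$ there. By Lemma 4.1, the probability in the statement is at most
$$
3e^{-B}+Ke^{-B/4}+Ke^{-B/8}+2K\sqrt{2R}\,e^{-B/32}\le8K\sqrt R\,e^{-B/32}.\qquad\square
$$

### 4.2 Estimates for the conditional density

The following facts are proved in the Appendix.

**Lemma 4.3.** *(a) Let $\phi$ have the law of $\theta$ or of $\theta/\sqrt2$. There are $c,\varepsilon_0>0$, depending only on $T$, such that*
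$$
\sup_{F_0\in\mathcal H}\mathbb P\{\|e^{\mathrm i\phi}-F_0\|\le\varepsilon\}\le e^{-cm/\varepsilon^2},\qquad0<\varepsilon\le\varepsilon_0 .
$$

*Next, let $\zeta$ be a centered Gaussian element of $L^2(0,T)$ whose covariance is dominated by that of $\theta$. For every $\lambda>0$ there is $C_\lambda$, depending only on $T$ and $\lambda$, such that:*

*(b) some set $\mathcal N\subset L^2(0,T)$ of at most $e^{C_\lambda\kappa}$ elements satisfies $\mathbb P\{\operatorname{dist}(\zeta,\mathcal N)^2>C_\lambda\kappa/n\}\le e^{-\lambda\kappa}$;*

*(c) $\mathbb E\exp(-\lambda n\|\zeta\|^2)\ge e^{-C_\lambda\kappa}$.*

Because the ordering may depend on the observation, we need (H2) for all large sets $S$ at once.

**Lemma 4.4.** *Fix $c_1>0$ and an integer $K\ge1$, and put $\varepsilon^2=\sqrt K\,\kappa/n$. Let $F,F'$ be independent with a common law on $\mathcal H$ that does not depend on $w$. Assume that $\|F\|\le\varrho\sqrt T$ and*
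$$
\sup_{F_0\in\mathcal H}\mathbb P\{\|F-F_0\|\le2\varepsilon\}\le e^{-c_1\kappa/\sqrt K}. \tag{10}
$$
*There is $c_2\in(0,1]$, depending only on $T$ and $c_1$, with the following property. For admissible $(m,n)$, with probability at least $1-e^{-n}$ over $w$,*
$$
\mathbb E_{F,F'}\exp\big(-|W(F-F')_S|^2/8\sigma^2\big)\le e^{-c_2\kappa/\sqrt K}
$$
*for all $S\subset\{1,\dots,2n\}$ with $|S|\ge n/2K$.*

**Proof.** Let $\Delta=F-F'$, $L=12K$ and $q=e^{-c_1\kappa/(2\sqrt K)}$. Let $V\subset\mathcal H$ be a complex subspace of dimension at most $L$. Its ball of radius $2\varrho\sqrt T$ has an $\varepsilon$-net of at most $(1+4\varrho\sqrt T/\varepsilon)^{2L}$ points. This number is polynomial in $n$, since $\varepsilon\ge n^{-1/4}$. Conditioning on $F'$ and using (10), we obtain for large $n$
$$
\mathbb P\{\operatorname{dist}(\Delta,V)\le\varepsilon\}\le q . \tag{11}
$$

Fix $S$ and define the $w$-dependent set
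$$
\mathcal B_S=\{\Delta\in\mathcal H:\ |W(\Delta)_S|^2\le e^{-3}|S|\varepsilon^2\}.
$$
Call $(\Delta_1,\dots,\Delta_L)$ *separated* if each $\Delta_l$ has distance greater than $\varepsilon$ from the complex span of its predecessors.

Take a fixed separated tuple and condition on $W(\Delta_1),\dots,W(\Delta_{l-1})$. The vector $W(\Delta_l)_S$ is then Gaussian with density at most $(2\pi\varepsilon^2)^{-|S|/2}$. A ball of radius $t$ in $\mathbb R^{|S|}$ has volume at most $(2\pi et^2/|S|)^{|S|/2}$. Thus $\Delta_l\in\mathcal B_S$ has conditional probability at most $e^{-|S|}$. The whole tuple lies in $\mathcal B_S^L$ with probability at most $e^{-L|S|}$.

Suppose that, for a given $w$, the law of $\Delta$ gives $\mathcal B_S$ mass greater than $2q$. Choose the entries of a tuple one after another and use (11). The separated tuples in $\mathcal B_S^L$ then have product measure at least $q^L$. By Fubini's theorem and Markov's inequality, such $w$ have probability at most
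$$
(e^{-|S|}/q)^L\le e^{-Ln/4K}=e^{-3n},
$$
provided that $\kappa/n$ is small.

There are at most $4^n$ sets $S$, and $4^ne^{-3n}\le e^{-n}$. Outside the union of the exceptional events, the expectation in the statement is at most
$$
2q+\exp\Big(-\frac{e^{-3}|S|\varepsilon^2}{8\sigma^2}\Big)\le2q+\exp\Big(-\frac{e^{-3}\kappa}{16\sigma^2\sqrt K}\Big).
$$
This proves the claim for large $n$. $\square$

**Lemma 4.5.** *There are constants $C_0,C_2,c_3$ and an integer $K$ such that $A=C_2\kappa$ and $B=c_3\kappa/\sqrt K$ satisfy $B\le\kappa\le A$ and $KB\ge16A$, and the following holds for admissible $(m,n)$. On an event $\mathcal E$ determined by $w$, of probability at least $1-e^{-\kappa}$,*
$$
Z_w\ge e^{-(C_0+1)\kappa}. \tag{12}
$$
*On the same event, for $p=1,2$ and $s=s_p$, the vector $\mu=W(F)$ under $\nu_p$ satisfies (H1), and it satisfies (H2) for every $S$ with $|S|\ge n/2K$.*

**Proof.** (I) *Comparison of $\nu_2$ with a fixed measure.* Let $\bar k=\exp(-n\|H\|^2/2\sigma^2)$, which depends only on $\psi$. Since $\|H\|\le2\varrho\|\psi\|$, Lemma 4.3(c) gives $\int\bar k\,dQ_2\ge e^{-C_0\kappa}$. Put $C_1=2C_0+4$ and
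$$
\Gamma=\{\bar k\ge e^{-C_1\kappa}\},\qquad \bar Z=\int_\Gamma\bar k\,dQ_2\ge\tfrac12e^{-C_0\kappa},\qquad\bar Q=\mathbf 1_\Gamma\,\bar k\,Q_2/\bar Z .
$$

We have $k_w=\bar k^{\,\chi}$, where $\chi=|W(H)|^2/(2n\|H\|^2)$. For fixed $H\ne0$, the variable $2n\chi$ is chi-square with $2n$ degrees of freedom. Let $0<\tau\le1/(2C_1)$, to be chosen below. Then
$$
\mathbb P_w\{|\chi-1|>\tau\}\le2e^{-n\tau^2/4}.
$$
By Markov's inequality, outside a set of $w$ of probability at most $2e^{-n\tau^2/8}$,
$$
Q_2\{|\chi-1|>\tau\}\le e^{-n\tau^2/8}\le e^{-(C_0+2)\kappa}.
$$

Wherever $|\chi-1|\le\tau$, we have
$$
e^{-\tau C_1\kappa}\,\bar k\le k_w\le e^{\tau C_1\kappa}\,\bar k\ \text{ on }\Gamma,\qquad k_w\le\bar k^{1/2}\le e^{-(C_0+2)\kappa}\ \text{ off }\Gamma .
$$
It follows that $Z_w\ge\frac12e^{-\tau C_1\kappa}\bar Z\ge2e^{-(C_0+1)\kappa}$, which gives (12). Since $k_w\le1$, we also obtain
$$
\nu_2\le e^{(C_0+1)\kappa}Q_2 \tag{13}
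$$
and a decomposition into nonnegative measures
$$
\nu_2=\nu'+\nu'',\qquad\nu'\le2e^{2\tau C_1\kappa}\bar Q,\qquad\nu''\text{ has mass at most }e^{-\kappa}. \tag{14}
$$

(II) *Verification of (H1).* Apply Lemma 4.3(b) with $\lambda=C_0+3$ to $\theta$, or to both $\theta^\pm$. Recall that $t\mapsto e^{\mathrm it}$ is $1$-Lipschitz. We obtain an approximation $\hat F$ of $F$ that takes at most $e^{C\kappa}$ values, does not depend on $w$, and satisfies
$$
Q_p\{\|F-\hat F\|^2>C\kappa/n\}\le2e^{-(C_0+3)\kappa}.
$$
For fixed $F,\hat F$, the inequality $|W(F-\hat F)|^2\le4n\|F-\hat F\|^2$ fails with probability at most $e^{-n/4}$. Hence, outside a set of $w$ of probability $e^{-n/8}$, it fails only on a set of $Q_p$-measure at most $e^{-n/8}$. For such $w$,
$$
Q_p\{|W(F)-W(\hat F)|^2>4C\kappa\}\le e^{-(C_0+2)\kappa}.
$$
By (13) and $\nu_1=Q_1$, this set has $\nu_p$-measure at most $e^{-\kappa}$. Thus (H1) holds with $A=C_2\kappa$ and any $B\le\kappa$. The constant $C_2\ge1$ does not depend on $K$ or $\tau$.

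(III) *Verification of (H2).* Let $\varepsilon^2=\sqrt K\kappa/n$, so that $m/\varepsilon^2=\kappa/\sqrt K$. For admissible $(m,n)$ we have $3\varepsilon/\varrho\le\varepsilon_0$. Under $Q_1$, Lemma 4.3(a) gives (10) with $c_1$ independent of $K$.

Under $\bar Q$, the process $\phi$ is still independent of $\psi$ and has the law of $\theta/\sqrt2$. Let $\varsigma(t)\in\{-1,1\}$ be the sign of $\cos\psi_t$. Since $1-|\cos\psi|\le|\sin\psi|$, we have on $\Gamma$
$$
\|F-\varrho\varsigma e^{\mathrm i\phi}\|^2\le\frac{\|H\|^2}4\le\frac{\sigma^2C_1\kappa}{2n}\le\varepsilon^2,
$$
provided that $\sqrt K\ge\sigma^2C_1/2$. Hence $\|F-F_0\|\le2\varepsilon$ implies $\|e^{\mathrm i\phi}-\varsigma F_0/\varrho\|\le3\varepsilon/\varrho$. Conditioning on $\psi$ and using Lemma 4.3(a) gives (10) under $\bar Q$ as well. We use a common $c_1$, independent of $K$.

Apply Lemma 4.4 to $Q_1$ and to $\bar Q$. Using (14) and $s_p\le\sigma$, the expectation in (H2) is, for both values of $p$, at most
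$$
4e^{4\tau C_1\kappa}e^{-c_2\kappa/\sqrt K}+2e^{-\kappa}.
$$
With $\tau=c_2/(8C_1\sqrt K)$ and $c_3=c_2/4$, this is at most $e^{-B}$ for large $\kappa$.

(IV) *Choice of constants.* None of $C_0,C_1,C_2,c_2,c_3$ depends on $K$. Choose $K$ with
$$
\sqrt K\ge\max\{\sigma^2C_1/2,\ 16C_2/c_3\}.
$$
Then $KB\ge16A$, and $\tau$ is determined. Finally choose $\alpha$ small and $n_0$ large. The exceptional probabilities above are exponentially small in $n$, so their sum is at most $e^{-\kappa}$. $\square$

### 4.3 TT approximation error estimate

**Theorem 4.6.** *For every $T,\varrho>0$ there are $c,\alpha,n_0>0$ with the following property. Let $n\ge n_0$ and $1\le m\le\alpha n$, and let $u$ be the conditional density of (4) at time $T$. With probability at least $1-e^{-\sqrt{mn}}$, for $p=1,2$, every $g\in L^p(\mathbb R^d)$ of tree rank at most $e^{c\sqrt{mn}}$ satisfies*
$$
\|u-g\|_p\ge\big(1-e^{-c\sqrt{mn}}\big)\|u\|_p .
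$$
*Both $g$ and its tree may depend on the observation.*

**Proof.** Work on $\mathcal E$, and let $g$ have tree rank at most $r\le e^{B/(64K)}$.

Give weight one to each of the $2n$ real coordinates of $\xi$, and weight zero to those of $z$. Root the tree at a leaf and put $b=\lceil n/2K\rceil$, so that $2\le b\le n/K$. Repeat the following operation $K-1$ times: cut off a minimal rooted subtree whose remaining weight is at least $b$.

Each vertex has at most two children, so each removed piece has weight less than $2b$. The final remainder thus also has weight at least $b$, and all cut edges join interior vertices. The complement of each of the $K$ pieces is a disjoint union of at most $K-1$ sides of cut edges. By (2), $g$ has rank at most $r^K$ with respect to each piece.

Let $S_1,\dots,S_K$ be the induced partition of the coordinates of $\xi$. Suppose that $\tilde g$ is a function of $\xi$ with $\|\tilde g\|_1\le2$ and $\operatorname{rank}_{S_j}(\tilde g)\le r^{2K}\le e^{B/32}$ for all $j$. Lemmas 4.2 and 4.5 give
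$$
\pi_p\{|\tilde g|\ge e^{-B/16}\pi_p\}\le\eta:=8Ke^{-B/64}. \tag{15}
$$

For $p=1$, we may assume $\|g\|_1\le2$, since otherwise $\|u-g\|_1>1$. Take $\tilde g=\int g\,dz$ and integrate over the complement of the set in (15). This yields
$$
\|u-g\|_1\ge\|\pi_1-\tilde g\|_1\ge1-\eta-e^{-B/16}.
$$

For $p=2$ and $g\ne0$, take $\tilde g=\|g\|_2^{-2}\int g^2\,dz$. Apply the Cauchy-Schwarz inequality in $z$, and split the remaining integral according to (15). We get
$$
\frac{|\langle u,g\rangle|}{\|u\|_2\|g\|_2}\le\int\sqrt{\pi_2\,\tilde g}\,d\xi\le e^{-B/32}+\sqrt\eta .
$$
The distance from $u$ to the line spanned by $g$ is therefore at least $(1-e^{-B/32}-\sqrt\eta)\|u\|_2$. Since $K$ and $B/\kappa$ are constants, the theorem follows. $\square$

The $L^1$ estimate is stable under the addition of a drift and an informative sensor.

**Theorem 4.7.** *For every $T,\varrho>0$ there is $c>0$ such that the following holds for admissible $(m,n)$. Consider (1) with $G$, $\rho$ and $x_0$ as in Section 3, and with Lipschitz functions $f,h$ satisfying*
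$$
\sup_x\big(|f(x)|^2+|h(x)|^2\big)\le c\kappa .
$$
*Let $u^*$ be the normalized conditional density at time $T$. With probability at least $1-e^{-c\kappa}$ under the law of this model, every $g\in L^1$ of tree rank at most $e^{c\kappa}$ satisfies $\|u^*-g\|_1\ge1-e^{-c\kappa}$.*

**Proof.** Let $\mathbb P$ and $\mathbb P^*$ be the laws of $(x,y)$ on $[0,T]$ for (4) and for the present model. In the latter,
$$
dx=(f-\rho h)\,dt+dv+\rho\,dy .
$$
Put $D=B/256$. By Girsanov's theorem, $\Lambda=d\mathbb P^*/d\mathbb P$ satisfies
$$
\mathbb E\Lambda^2\le\exp\big(T\sup(|f-\rho h|^2+|h|^2)\big)\le e^D
$$
if $c$ is small. Regard $\mathcal E$ and $\pi_1$ as functions of the path $y$. The Cauchy-Schwarz inequality gives $\mathbb P^*(\mathcal E^c)\le e^{(D-\kappa)/2}$.

Let $\Lambda_1=\mathbb E[\Lambda\mid\xi_T,y]$ and $\Lambda_0=\mathbb E[\Lambda\mid y]$. By Bayes' formula, the $\xi$-marginal of $u^*$ is $\pi^*=\Lambda_1\pi_1/\Lambda_0$. Set $\Xi=\int(\pi^*)^2/\pi_1\,d\xi$. Then
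$$
\mathbb P^*\{\Lambda_0<e^{-D}\}\le e^{-D},\qquad\mathbb E^*\big[\Xi\,\mathbf 1_{\{\Lambda_0\ge e^{-D}\}}\big]\le e^D\,\mathbb E\Lambda_1^2\le e^{2D}.
$$
Hence $\Xi\le e^{3D}$ except with $\mathbb P^*$-probability $2e^{-D}$.

Assume that this bound and $\mathcal E$ both hold. Let $g$ have tree rank at most $e^{B/(64K)}$, with $\|g\|_1\le2$ as before, and put $\tilde g=\int g\,dz$. By (15) and the Cauchy-Schwarz inequality,
$$
\pi^*\{|\tilde g|\ge e^{-B/16}\pi_1\}\le\sqrt{e^{3D}\eta}=\sqrt{8K}\,e^{-B/512}.
$$
Integrating over the complement gives $\|u^*-g\|_1\ge1-\sqrt{8K}\,e^{-B/512}-e^{-B/16}$. $\square$

## 5 Upper rank estimate

We now show that the exponent $\sqrt{mn}$ in Theorem 4.6 has the correct order.

**Theorem 5.1.** *For every $T,\varrho>0$ there are $c,C>0$ such that the following holds for the model (4) and admissible $(m,n)$. With probability at least $1-e^{-c\kappa}$, there is a function $g$ with $\operatorname{rank}_S(g)\le e^{C\kappa}$ for every $S$ and*
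$$
\|u-g\|_p\le e^{-c\kappa}\|u\|_p,\qquad p=1,2 .
$$

**Proof.** Write $\mu(\vartheta,\beta)=W(\varrho e^{\mathrm i(a\vartheta+\beta)})$ and $q_\vartheta=\mathbb E_\beta\,\gamma_\sigma(\cdot-\mu(\vartheta,\beta))$. Then $u(z,\xi)=\gamma_\sigma(z)\,q_{\vartheta(z)}(\xi)$.

(I) *Sampling the hidden path.* Take $M=\lceil e^{4A+(C_0+3)\kappa}\rceil$ independent copies $\beta_1,\dots,\beta_M$ of $\beta$, and set
$$
g_0(z,\xi)=\frac{\gamma_\sigma(z)}M\sum_{i=1}^M\gamma_\sigma\big(\xi-\mu(\vartheta(z),\beta_i)\big).
$$
Fix $w\in\mathcal E$ and take expectations over the $\beta_i$. By (8) and (12),
$$
\mathbb E\|g_0-u\|_2^2\le\|\gamma_\sigma\|_2^2/M\le e^{-2\kappa}\|u\|_2^2 .
$$

For the $L^1$ error, split each Gaussian in the sum according to whether its value is at most $e^{4A}q_\vartheta(\xi)$. The average of the first parts has standard deviation at most $e^{2A}M^{-1/2}q_\vartheta(\xi)$ at each point.

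For the second parts, apply (9) conditionally on $z$, with the set $\mathcal N$ given by Lemma 4.5 for $p=1$. Averaging over $z\sim\gamma_\sigma$ shows that their expected total mass is at most $3e^{-B}$. Consequently,
$$
\mathbb E\|g_0-u\|_1\le e^{2A}M^{-1/2}+6e^{-B}\le7e^{-B}.
$$

(II) *Separating the variables $z$.* Put $\ell=e^{(C_0+3)\kappa}$, $J=\lceil\ell^5\rceil$ and $\vartheta_j=-\ell+2\ell j/J$ for $0\le j<J$. The Fejér kernels
$$
\omega_j(\vartheta)=\left(\frac{\sin\big(J\pi(\vartheta-\vartheta_j)/2\ell\big)}{J\sin\big(\pi(\vartheta-\vartheta_j)/2\ell\big)}\right)^2
$$
are nonnegative and sum to one. Each is a combination of $2J-1$ complex exponentials. Define
$$
g(z,\xi)=\frac{\gamma_\sigma(z)}M\sum_{i,j}\omega_j(\vartheta(z))\,\gamma_\sigma\big(\xi-\mu(\vartheta_j,\beta_i)\big).
$$
An exponential of $\vartheta(z)$ is a product of univariate functions. Thus $g$ is a sum of at most $2J^2M$ complex products of univariate functions. Taking real parts shows that all its ranks are at most $4J^2M\le e^{C\kappa}$.

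For $p=1,2$ we have
$$
\|\gamma_\sigma(\cdot-\mu)-\gamma_\sigma(\cdot-\mu')\|_p\le\min\{2,|\mu-\mu'|\}\,\|\gamma_\sigma\|_p .
$$
Since $0\le a\le1$, we also have
$$
\mathbb E_w|\mu(\vartheta,\beta)-\mu(\vartheta',\beta)|^2\le2n\varrho^2T|\vartheta-\vartheta'|^2 .
$$
If $|\vartheta|\le\ell/2$ and $|\vartheta-\vartheta_j|>1/\ell$, then $\omega_j(\vartheta)\le C\ell^4/J^2$. For $|\vartheta|\le\ell/2$ it follows that
$$
\sum_j\omega_j(\vartheta)\min\{1,|\vartheta-\vartheta_j|\}\le C/\ell .
$$
The set $\{|\vartheta(z)|>\ell/2\}$ has mass at most $Cm/\ell^2$ under the probability density proportional to $\gamma_\sigma^p$. Minkowski's inequality now gives
$$
\big(\mathbb E\|g-g_0\|_p^p\big)^{1/p}\le C\sqrt n\,\ell^{-1}\|\gamma_\sigma\|_{L^p(\mathbb R^d)},
$$
where the expectation is over both $w$ and the $\beta_i$.

On $\mathcal E$ we have $\|\gamma_\sigma\|_p\le e^{(C_0+1)\kappa}\|u\|_p$, and $C\sqrt n\le e^\kappa$ for large $n$. By Markov's inequality applied to (I) and (II), both asserted error bounds hold with joint probability at least $1-e^{-c\kappa}$. In particular, suitable $\beta_i$ exist for a set of $w$ of at least this probability. $\square$

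Theorems 4.6 and 5.1 combine into the main result. Let $r_p(\varepsilon)$ be the least tree rank of a function $g$ with $\|u-g\|_p\le\varepsilon\|u\|_p$.

**Theorem 5.2.** *For every $T,\varrho>0$ there are $c,C,\alpha,n_0>0$ such that the following holds for the model (4) with $n\ge n_0$ and $1\le m\le\alpha n$. With probability at least $1-e^{-c\sqrt{md}}$,*
$$
c\sqrt{md}\le\log r_p(\varepsilon)\le C\sqrt{md}
$$
*for $p=1,2$ and all $e^{-c\sqrt{md}}\le\varepsilon<1-e^{-c\sqrt{md}}$. The same bounds hold for the TT-rank in every ordering. In particular, in every sufficiently large dimension $d$, one of these models requires rank $\exp(\Theta(d))$ with probability tending to one.*

**Proof.** Since $2n\le d\le3n$, the quantities $\kappa$ and $\sqrt{md}$ are comparable. The bounds follow from Theorems 4.6 and 5.1 after adjusting the constants. For the last assertion, choose $m\equiv d\pmod 2$ with $\alpha d/8\le m\le\alpha d/4$, and put $n=(d-m)/2$. $\square$

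**Remark 5.3.** On the event in Theorem 5.2, any output of the algorithm of [1] whose tensor product interpolant has relative error at most $1/2$ has TT-rank at least $\exp(c\sqrt{md})$. This holds for every mesh, time step and rounding rule. It does not contradict the complexity estimate of [1], which assumes a rank bound. It shows that no polynomial rank bound follows from Assumptions 3.1–3.4 of [1] together with bounded ranks of the data.

**Remark 5.4.** The obstruction concerns the density. For (4), simulating the signal with the observed path in place of $w$ gives independent samples from the filter. With $M$ exact samples, a bounded statistic has root mean square error $\mathcal O(M^{-1/2})$ in every dimension.

## 6 Conclusions

We have determined, up to constants in the exponent, the TT-rank needed to approximate the filter in a family of models with correlated noise. For fixed time and correlation strength and sufficiently small $m/d$, it is $\exp(\Theta(\sqrt{md}))$ with high probability. This happens although the signal has independent coordinates and the operators in the Milstein step have bounded rank. Reordering the variables or passing to a binary tree does not help.

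A polynomial rank theorem must therefore restrict how $\rho$ depends on the state, since $\rho\rho^\top$ is constant in our examples. In the exponential example the partial derivatives of $\rho$ are bounded, while the Euclidean gradients of its entries have size up to $\varrho\sqrt m$. A dimension-free Lipschitz bound in operator norm would still be insufficient. It holds for $m=1$, where the rank is already $\exp(\Theta(\sqrt d))$.

The examples have long-range dependence on a common factor, so they say nothing about nearest-neighbor models. The exact constant in the exponent, the range $m>\alpha n$ and an $L^2$ version of Theorem 4.7 are not settled here.

## Appendix: Proof of Lemma 4.3

**Proof.** (a) Let $\phi'$ be an independent copy of $\phi$. The square of the probability in question is at most
$$
\mathbb P\{\|1-e^{\mathrm iD}\|\le2\varepsilon\},\qquad D=\phi-\phi' .
$$
Here $D_t=D_0+\sqrt{m'}\,b_t$, with $m'\in\{m,2m\}$ and $b$ a standard Brownian motion.

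Divide $[0,T]$ into $J\ge mT$ intervals of length $\ell=T/J$. Call an interval *active* if
$$
\sqrt\ell\le b_{t+\ell/2}-b_t\le2\sqrt\ell
$$
for all $t$ in its first half. These events are independent. By scaling and the full support of Wiener measure, each has the same universal probability $p_0>0$.

On an active interval, $\sqrt{m\ell}\le D_{t+\ell/2}-D_t\le2\sqrt2<\pi$. Hence $|e^{\mathrm iD_{t+\ell/2}}-e^{\mathrm iD_t}|\ge\frac2\pi\sqrt{m\ell}$, and so
$$
|1-e^{\mathrm iD_t}|^2+|1-e^{\mathrm iD_{t+\ell/2}}|^2\ge2m\ell/\pi^2 .
$$
Each active interval therefore contributes at least $m\ell^2/\pi^2$ to $\|1-e^{\mathrm iD}\|^2$.

By Chernoff's bound, at least $p_0J/2$ intervals are active except with probability $e^{-p_0J/8}$. In that case
$$
\|1-e^{\mathrm iD}\|^2\ge\frac{p_0mT^2}{2\pi^2J}.
$$
Choose $J=\lfloor p_0mT^2/(10\pi^2\varepsilon^2)\rfloor$, so that the right side exceeds $4\varepsilon^2$. For small $\varepsilon_0$ we have $J\ge mT$ and $J\ge cm/\varepsilon^2$. This proves (a).

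(b) The covariance operator of $\theta$ is $m$ times a rank-one perturbation of that of Brownian motion. By the min-max principle, the covariance eigenvalues of $\zeta$ satisfy $\lambda_j\le C_Tm/j^2$. Write $\zeta=\sum_j\sqrt{\lambda_j}\,N_je_j$, with orthonormal $e_j$ and independent standard normal $N_j$. Put $J=\lceil\kappa\rceil$ and
$$
Y=\sum_jN_j^2\min\{1,J^2/j^2\}.
$$
The weights are at most one and sum to at most $2J$, so $\mathbb Ee^{Y/4}\le e^J$. Thus $Y\le R^2:=4(J+\lambda\kappa)$ except with probability $e^{-\lambda\kappa}$.

Let $\eta^2=C_TmR^2/J^2$, which is at most a constant times $m/\kappa=\kappa/n$. If $Y\le R^2$, the part of $\zeta$ with $j>J$ has norm at most $\eta$. The remaining part lies in the ellipsoid with semiaxes $\eta J/j\ge\eta$, $1\le j\le J$. Comparing volumes, this ellipsoid has an $\eta$-net of size at most
$$
\prod_{j\le J}\frac{3J}{j}\le(3e)^J .
$$
Taking this net as $\mathcal N$ proves (b).

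(c) Since $\sum_{j\ge1}\log(1+t^2/j^2)\le\pi t$ for $t\ge0$,
$$
\mathbb Ee^{-\lambda n\|\zeta\|^2}=\prod_j(1+2\lambda n\lambda_j)^{-1/2}\ge\prod_j\Big(1+\frac{2\lambda C_T\kappa^2}{j^2}\Big)^{-1/2}\ge e^{-C_\lambda\kappa}.\qquad\square
$$

## References

[1] Y. Meng, S. S.-T. Yau and Z. Zhang, Tensor train methods for high-dimensional nonlinear filtering problems with correlated noise, arXiv:2605.25677, 2026.

[2] R. E. Kalman and R. S. Bucy, New results in linear filtering and prediction theory, *J. Basic Eng.* 83 (1961).

[3] M. Zakai, On the optimal filtering of diffusion processes, *Z. Wahrsch. Verw. Gebiete* 11 (1969).

[4] A. Bain and D. Crisan, *Fundamentals of Stochastic Filtering*, Springer, 2009.

[5] I. V. Oseledets, Tensor-train decomposition, *SIAM J. Sci. Comput.* 33 (2011).

[6] S. Li, Z. Wang, S. S.-T. Yau and Z. Zhang, Solving nonlinear filtering problems using a tensor train decomposition method, *IEEE Trans. Automat. Control* 68 (2023).

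[7] Y. Meng, Z. Wang, S. S.-T. Yau and Z. Zhang, Regularity estimate and sparse approximation of pathwise robust Duncan-Mortensen-Zakai equation, arXiv:2509.19093, 2025.

[8] P. B. Rohrbach, S. Dolgov, L. Grasedyck and R. Scheichl, Rank bounds for approximating Gaussian densities in the tensor-train format, arXiv:2001.08187, 2020.

[9] P. Gelß, S. Matera, R. Schneider and A. Uschmajew, On low-rank tensor train approximability for linear nearest neighbor systems, arXiv:2607.06453, 2026.

[10] N. Schuch, M. M. Wolf, K. G. H. Vollbrecht and J. I. Cirac, On entropy growth and the hardness of simulating time evolution, *New J. Phys.* 10 (2008).

[11] I. Convy, W. Huggins, H. Liao and K. B. Whaley, Mutual information scaling for tensor network machine learning, arXiv:2103.00105, 2021.

[12] S. Lu, M. Kanász-Nagy, I. Kukuljan and J. I. Cirac, Tensor networks and efficient descriptions of classical data, arXiv:2103.06872, 2021.

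[13] D. Haussler and M. Opper, Mutual information, metric entropy and cumulative relative entropy risk, *Ann. Statist.* 25 (1997).

[14] J. Kuelbs and W. V. Li, Metric entropy and the small ball problem for Gaussian measures, *J. Funct. Anal.* 116 (1993).

[15] N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.* 18 (2009).

[16] A. D. Wyner, The common information of two dependent random variables, *IEEE Trans. Inform. Theory* 21 (1975).

[17] T. S. Han and S. Verdú, Approximation theory of output statistics, *IEEE Trans. Inform. Theory* 39 (1993).

[18] W. Hackbusch, *Tensor Spaces and Numerical Tensor Calculus*, Springer, 2012.

[19] D. Braess and W. Hackbusch, Approximation of $1/x$ by exponential sums in $[1,\infty)$, *IMA J. Numer. Anal.* 25 (2005).
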